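# Global convergence of descent conjugate gradient methods based on multi-step secant conditions: weaker hypotheses and their sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Narushima and Yabe proposed two descent conjugate gradient methods based on multi-step secant conditions. For general functions, their convergence theorem assumes that a certain denominator is never relatively small. For uniformly convex functions, it assumes that a scaling factor is at most of the order of the reciprocal condition number.

We weaken both hypotheses, keeping the algorithms, the Wolfe conditions, the bounded level set and the Lipschitz gradient. Suppose that the supremum of the scaling factors is below an explicit threshold, which is independent of the objective function and equals $1+\sqrt2$ for the first method. Then the methods converge R-linearly on every uniformly convex function. On general functions, the truncated methods converge if the denominator condition holds along a subsequence, or more generally with bounds $\varphi_k$ such that $\sum 1/\varphi_k=\infty$. For a positive Dai–Liao parameter and an Armijo constant below $1/2$, counterexamples show that the threshold for uniformly convex functions cannot be raised and that the divergence of this series cannot be dispensed with.

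**Keywords:** Unconstrained optimization, conjugate gradient method, multi-step secant condition, global convergence, counterexample.

**Mathematics Subject Classification:** 90C30, 90C06

## 1 Introduction

Consider the problem

$$\min_{x\in \boldsymbol R^n} f(x), \tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.3}$$

with step sizes $\alpha_k>0$. We put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm.

Dai and Liao [1] derived a formula for $\beta_{k+1}$, with a parameter $t\ge0$, from the secant pair $(s_k,y_k)$. Ford, Narushima and Yabe [3] used instead a multi-step pair of the type introduced by Ford and Moghrabi [2]:

$$h_k=s_k-\xi_ks_{k-1},\qquad z_k=y_k-\tau\xi_ky_{k-1}, \tag{1.4}$$

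$$\xi_k=\psi(\delta_k),\qquad \psi(\delta)=\frac{\delta^2}{1+2\delta},\qquad \delta_k=\eta_k\frac{\|s_k\|}{\|s_{k-1}\|}. \tag{1.5}$$

Here $\eta_k\in[0,\bar\eta]$ is a scaling factor. The choices $\tau=1$ and $\tau=t$ are called F1 and F2. The resulting directions need not be descent directions. Sugiki, Narushima and Yabe [10] secured descent by adding a third term to (1.3). Narushima and Yabe [6] kept the form (1.3) and applied the correction of Hager and Zhang [5]. This gives the methods DSF1 and DSF2 and their truncated versions DSF1+ and DSF2+. See [7] for a survey.

To our knowledge, the strongest convergence results for these methods are the following two from [6]. Both assume a bounded level set, an $L$-Lipschitz gradient and Wolfe steps. First, if $f$ is uniformly convex with modulus $\mu$, then DSF1 and DSF2 converge provided that

$$\tau\bar\eta<2\mu/L \tag{1.6}$$

[6, Theorem 3.2 (iii), (iv)]. Second, for general $f$, DSF1+ and DSF2+ give $\liminf_{k\to\infty}\|g_k\|=0$ provided that

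$$\max\{|g_k^Td_k|,\ |g_{k+1}^Td_k|\}\,|d_k^Tz_k|^\dagger\le\varphi_k \tag{1.7}$$

holds for every $k$ with a constant $\varphi_k\equiv\varphi$ [6, Theorem 3.5 (iii), (iv)]. Here $a^\dagger=1/a$ for $a\ne0$, and $0^\dagger=0$.

Both hypotheses are restrictive. The multi-step methods were the most efficient of those proposed in [6], and they were tested with $\eta_k\equiv0.3$. For DSF1, (1.6) then requires $L/\mu<20/3$. Condition (1.7) is justified in [6] by the possibility of adjusting $\eta_k$ at every iteration.

In this paper we work with the condition

$$\tau\psi(\bar\eta)<1,\qquad\text{that is,}\qquad \bar\eta<\frac{1+\sqrt{1+\tau}}{\tau}, \tag{1.8}$$

which does not involve $f$. Under the standing assumptions of [6], we prove the following.

1. Condition (1.8) can replace (1.6), and the convergence is R-linear (Theorem 3.1).
2. Under (1.8), the truncated methods can fail only by converging to a nonstationary point while $\sum|d_k^Tz_k|/d_k^Ty_k<\infty$ (Theorem 3.2). Hence (1.7) is needed only with $\sum1/\varphi_k=\infty$. In particular, it suffices to set $\eta_k=0$ infinitely often, however rarely. Without (1.8), it suffices that (1.7) hold with a constant bound on a set of indices with bounded gaps (Theorem 3.3).
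3. Suppose that $t>0$ and that the Armijo constant is below $1/2$. Then the threshold in item 1 cannot be raised, and the conditions $\sum1/\varphi_k=\infty$ and "$\eta_k=0$ infinitely often" are sharp in the sense of Theorem 4.1. In particular, (1.7) cannot simply be deleted from [6, Theorem 3.5], even for strictly convex functions and exact line searches.

The one-step methods of [6] do not need (1.7), and we do not revisit them.

Section 2 recalls the methods. Section 3 contains the convergence theorems, and Section 4 the counterexamples.

## 2 Descent conjugate gradient methods based on the multi-step secant conditions

### 2.1 Formulas based on the multi-step secant conditions

We fix $t\ge0$, $\tau>0$ and $\bar\eta>0$. This covers F1, and F2 with $t>0$. (For $t=0$, F2 is a one-step formula.) Equations (1.4)–(1.5) are used for $k\ge1$. There is no earlier step at $k=0$, so we set $\xi_0=0$, $h_0=s_0$ and $z_0=y_0$. Our $\eta_k$ is denoted by $\eta_{k+1}$ in [6].

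The conjugacy condition associated with (1.4) is

$$d_{k+1}^Tz_k=-t\,g_{k+1}^Th_k. \tag{2.1}$$

If $d_k^Tz_k\ne0$, the only parameter for which (1.3) satisfies (2.1) is

$$\beta_{k+1}^{Secant}=g_{k+1}^T(z_k-th_k)(d_k^Tz_k)^\dagger. \tag{2.2}$$

### 2.2 The methods of Narushima and Yabe

For a constant $\lambda>1/4$, the formulas of [6] are

$$\beta_{k+1}^{DS}=\beta_{k+1}^{Secant}-\lambda\|z_k-th_k\|^2\,g_{k+1}^Td_k\,\{(d_k^Tz_k)^2\}^\dagger, \tag{2.3}$$

$$\beta_{k+1}^{DS+}=\max\{0,\beta_{k+1}^{DS}\}. \tag{2.4}$$

**Lemma 2.1** ([6, Lemma 2.1]). *With either* (2.3) *or* (2.4), *the directions satisfy*

$$g_k^Td_k\le-\bar c\,\|g_k\|^2,\qquad \bar c=1-\frac1{4\lambda}. \tag{2.5}$$

**Proof.** With $w=(g_{k+1}^Td_k)(d_k^Tz_k)^\dagger(z_k-th_k)$, we have
$$\beta_{k+1}^{DS}g_{k+1}^Td_k=g_{k+1}^Tw-\lambda\|w\|^2\le\|g_{k+1}\|^2/(4\lambda).$$
The case of a steepest descent direction is immediate. □

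**Algorithm 2.1.**

**Step 0.** Choose $x_0$ and $0<\sigma_1<\sigma_2<1$. Put $d_0=-g_0$ and $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise take any $\alpha_k>0$ that satisfies the Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f_k+\sigma_1\alpha_kg_k^Td_k, \tag{2.6}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma_2g_k^Td_k, \tag{2.7}$$

and define $x_{k+1}$ by (1.2).

**Step 2.** If $k\ge1$, choose $\eta_k\in[0,\bar\eta]$. Form $d_{k+1}$ by (1.3) with (2.3) (or with (2.4)). Increase $k$ by one and return to Step 1.

## 3 Global convergence of the methods

We use the same assumption on the objective function as [6].

**Assumption 3.1.** *The level set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is bounded, and $g$ is Lipschitz continuous with constant $L$ on an open convex neighborhood of $\mathcal L$.*

All iterates lie in $\mathcal L$. Hence $\{f_k\}$ is bounded below and $\|g_k\|\le\gamma$ for some $\gamma$. We suppose that $g_k\neq0$ for all $k$, since otherwise the algorithm stops at a stationary point. In this section $\eta_k$ may depend on the iterates in any way.

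Define

$$\ell_k=\|s_k\|,\quad u_k=\frac{d_k}{\|d_k\|},\quad \omega_k=\frac{\|g_k\|}{\|d_k\|},\quad a_k=-g_k^Tu_k,\quad b_k=u_k^Ty_k,\quad e_k=\frac{|d_k^Tz_k|}{d_k^Ty_k}.$$

From (2.5)–(2.7) and the Lipschitz condition we obtain

$$0<(1-\sigma_2)a_k\le b_k\le L\ell_k,\qquad |g_{k+1}^Tu_k|=|b_k-a_k|\le\frac{b_k}{1-\sigma_2}, \tag{3.1}$$

$$\omega_k\le\frac{a_k}{\bar c\|g_k\|}\le\frac{b_k}{\bar c(1-\sigma_2)\|g_k\|}, \tag{3.2}$$

$$f_k-f_{k+1}\ge\sigma_1a_k\ell_k\ge\frac{\sigma_1(1-\sigma_2)}{L}a_k^2. \tag{3.3}$$

The last inequality is the usual estimate behind Zoutendijk's condition [11]. Also, (1.4) and (1.5) give

$$\xi_k\le\min\{\delta_k/2,\ \delta_k^2\},\qquad \xi_k\ell_{k-1}\le\frac{\bar\eta}2\ell_k,\qquad \|z_k-th_k\|\le K\ell_k, \tag{3.4}$$

where $K=L+t+(\tau L+t)\bar\eta/2$.

A small value of $e_k$ means that the two terms of $d_k^Tz_k$ nearly cancel. The next lemma shows that, under (1.8), such a cancellation on a short step with small $\omega_k$ reduces the quantity

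$$P_k=\frac{b_k}{\ell_k^{\theta}},\qquad \theta=\frac{2+2\bar\eta}{1+2\bar\eta}\in(1,2).$$

**Lemma 3.1.** *Suppose that Assumption 3.1 holds, and consider Algorithm 2.1 with* (2.3) *or* (2.4). *Put $c_1=\tau\bar\eta L/\{2\bar c(1-\sigma_2)\}$.*

(i) *Let $\nu\in(0,1/4]$ and $k\ge1$. If $e_k\le\nu$, $\omega_k\le\nu$ and $c_1\ell_k\le\nu\|g_k\|$, then*

$$b_k\le3\tau\xi_kb_{k-1}\qquad\text{and}\qquad P_k\le q(\nu)P_{k-1},\quad\text{where } q(\nu)=\frac{1+\nu}{1-2\nu}\,\tau\psi(\bar\eta). \tag{3.5}$$

(ii) *If $\omega_{k+1}\le1/2$, then $e_k>0$ and*

$$\frac12\|d_{k+1}\|\le\frac{K\ell_k\|g_{k+1}\|}{e_kb_k}+\frac{\lambda K^2\ell_k^2\,|g_{k+1}^Tu_k|}{e_k^2b_k^2}. \tag{3.6}$$

**Proof.** (i) Dividing (1.3) by the norm of the new direction gives

$$u_k=-\frac{g_k}{\|d_k\|}+\pi_ku_{k-1},\qquad \pi_k=\frac{\beta_k\|d_{k-1}\|}{\|d_k\|},\qquad \big||\pi_k|-1\big|\le\omega_k. \tag{3.7}$$

Hence $u_k^Ty_{k-1}\le(1+\omega_k)b_{k-1}+\omega_kL\ell_{k-1}$. By (3.2) and (3.4),

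$$b_k=u_k^Tz_k+\tau\xi_ku_k^Ty_{k-1}\le e_kb_k+(1+\omega_k)\tau\xi_kb_{k-1}+\frac{c_1\ell_k}{\|g_k\|}b_k.$$

Thus $b_k\le\frac{1+\nu}{1-2\nu}\tau\xi_kb_{k-1}$, which implies the first inequality in (3.5).

For $r>0$, the weighted arithmetic–geometric mean inequality gives
$$1+2\bar\eta r\ge(1+2\bar\eta)\,r^{2\bar\eta/(1+2\bar\eta)},$$
and so $\psi(\bar\eta r)\le\psi(\bar\eta)r^\theta$. Since $\psi$ is increasing, $\xi_k\le\psi(\bar\eta)(\ell_k/\ell_{k-1})^\theta$. This proves the second inequality.

(ii) We have $|\beta_{k+1}|\|d_k\|\ge\|d_{k+1}\|-\|g_{k+1}\|\ge\frac12\|d_{k+1}\|$. In particular $\beta_{k+1}\ne0$, so $d_k^Tz_k\ne0$. Now estimate (2.3) by means of (3.4) and $|d_k^Tz_k|=e_kb_k\|d_k\|$. □

We first treat uniformly convex functions. Recall that $f$ is uniformly convex with modulus $\mu>0$ if $f-\frac\mu2\|\cdot\|^2$ is convex.

**Theorem 3.1.** *Suppose that Assumption 3.1 and* (1.8) *hold, and that $f$ is uniformly convex with modulus $\mu$ and minimizer $x^*$. Then Algorithm 2.1 with* (2.3) *or* (2.4) *satisfies*

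$$\frac\mu2\|x_k-x^*\|^2\le f_k-f(x^*)\le\varrho^{\lfloor k/N\rfloor}\{f_0-f(x^*)\}\qquad\text{for all }k,$$

*where $\varrho\in(0,1)$ and the positive integer $N$ depend only on $\mu$, $L$ and the constants of the algorithm.*

**Proof.** Uniform convexity gives $b_k\ge\mu\ell_k$ and $f_k\ge f_{k+1}\ge f_k-a_k\ell_k+\frac\mu2\ell_k^2$. Together with (3.1), this yields

$$\mu\ell_k\le b_k\le L\ell_k,\qquad \frac{1-\sigma_2}{L}a_k\le\ell_k\le\frac2\mu a_k. \tag{3.8}$$

It also gives $\frac\mu2\|x_k-x^*\|^2\le f_k-f(x^*)\le\|g_k\|^2/(2\mu)$. Since $\|g_k\|\le L\|x_k-x^*\|$ and $\{f_k\}$ decreases,

$$\|g_k\|\le(L/\mu)\|g_j\|\qquad\text{for }k\ge j. \tag{3.9}$$

By (1.8), we can fix $\nu\in(0,1/4]$ with $q=q(\nu)<1$. For a number $\varepsilon\in(0,1)$, call $k$ *good* if $a_k\ge\varepsilon\|g_k\|$, and *bad* otherwise. The index $0$ is good.

Suppose that $k$ and $k+1$ are both bad. Then $\omega_k,\omega_{k+1}<\varepsilon/\bar c$ and $\ell_k<2\varepsilon\|g_k\|/\mu$. If $\varepsilon\le\bar c/2$, then (3.6), divided by $\|g_{k+1}\|$, gives

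$$\frac{\bar c}{2\varepsilon}\le\frac K{\mu e_k}+\lambda\Big(\frac K{\mu e_k}\Big)^2.$$

We can therefore fix $\varepsilon$, depending only on the quantities named in the theorem, so small that Lemma 3.1 (i) applies at $k$ whenever $k$ and $k+1$ are bad.

Let $j$ be good and let $j+1,\dots,j+i+1$ be bad, where $i\ge1$. Then $P_{j+i}\le q^iP_j$. By (3.8) and (3.9),

$$\ell_j\ge\frac{(1-\sigma_2)\varepsilon}{L}\|g_j\|,\qquad \ell_{j+i}\le\frac{2\varepsilon L}{\mu^2}\|g_j\|.$$

Since $0<\theta-1<1$ and $L\ge\mu$, it follows that

$$q^{-i}\le\frac{P_j}{P_{j+i}}\le\frac L\mu\Big(\frac{\ell_{j+i}}{\ell_j}\Big)^{\theta-1}\le\frac2{1-\sigma_2}\Big(\frac L\mu\Big)^3.$$

This bounds $i$. Hence there is an $N$ such that any $N$ consecutive indices contain a good one. At a good index, (3.3) gives $f_{k+1}-f(x^*)\le\varrho\{f_k-f(x^*)\}$ with $\varrho=1-2\sigma_1(1-\sigma_2)\varepsilon^2\mu/L$. The theorem follows. □

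Condition (1.6) implies $\tau\psi(\bar\eta)\le\tau\bar\eta/2<1$. Thus Theorem 3.1 contains [6, Theorem 3.2 (iii), (iv)].

We turn to general functions. The proof in [6] verifies the property introduced by Gilbert and Nocedal [4], which requires a bound on $\beta_k$. No such bound is available without (1.7). We show instead that, if the gradients stay away from zero, a run of near-cancellations can eventually begin only after a long step.

**Lemma 3.2.** *Suppose that Assumption 3.1 holds. Consider Algorithm 2.1 with* (2.4), *and suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Then $b_k\to0$, $e_k>0$ for all large $k$, and there is a constant $c_2$ such that*

$$\|u_k-u_{k-1}\|\le c_2b_k\qquad(k\ge1). \tag{3.10}$$

*Moreover, for each $\nu\in(0,1/4]$ there are constants $\bar\ell,c_3>0$ with the following property. Call $k$* long *if $\ell_k>\bar\ell$,* regular *if $\ell_k\le\bar\ell$ and $e_k>\nu$, and* resonant *if $\ell_k\le\bar\ell$ and $e_k\le\nu$. Then, for all large $k$:*

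(R1) *if $k$ is regular, then $b_k\le b_{k+1}/2$;*

(R2) *if $k$ is resonant, then $e_{k-1}\le c_3\ell_k\le\nu$, so that $k-1$ is not regular;*

(R3) *if $k$ is resonant, then $P_k\le q(\nu)P_{k-1}$.*

**Proof.** By (3.3), $a_k\to0$, and then $\omega_k\to0$ by (3.2). Since $\pi_k\ge0$ in (3.7), we have $\|u_k-u_{k-1}\|\le2\omega_k$. With (3.2), this proves (3.10). Furthermore,

$$b_k=a_k-a_{k+1}+g_{k+1}^T(u_k-u_{k+1})\le a_k+2\gamma\omega_{k+1}\to0.$$

Lemma 3.1 (ii) applies for all large $k$, so $e_k>0$ for these $k$. By (3.2), $\|d_{k+1}\|\ge\bar c(1-\sigma_2)\varepsilon^2/b_{k+1}$. Inserting this and (3.1) in (3.6), we find a constant $c_4>0$ such that

$$b_k\le c_4\Big(\frac{\ell_k}{e_k}+\frac{\ell_k^2}{e_k^2}\Big)b_{k+1}\qquad\text{for all large }k. \tag{3.11}$$

Let $w_0>0$ solve $3\tau c_4(w_0+w_0^2)=1$, and put $c_3=\bar\eta/w_0$. Choose $\bar\ell>0$ so that

$$c_1\bar\ell\le\nu\varepsilon,\qquad c_3\bar\ell\le\nu,\qquad c_4\Big(\frac{\bar\ell}{\nu}+\frac{\bar\ell^2}{\nu^2}\Big)\le\frac12.$$

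Then (R1) follows from (3.11).

Let $k$ be large and resonant. Lemma 3.1 (i) applies, and gives (R3) as well as $b_k\le3\tau\xi_kb_{k-1}$. Combine the latter with (3.11) at the index $k-1$. Using $\xi_k\le\min\{\delta_k,\delta_k^2\}$ and $\delta_k\le\bar\eta\ell_k/\ell_{k-1}$, we get

$$1\le3\tau c_4\,\xi_k\Big(\frac{\ell_{k-1}}{e_{k-1}}+\frac{\ell_{k-1}^2}{e_{k-1}^2}\Big)\le3\tau c_4(w+w^2),\qquad w=\frac{\bar\eta\ell_k}{e_{k-1}}.$$

Hence $w\ge w_0$, which is (R2). □

The next lemma borrows a geometric idea from [4]: a path in a bounded set cannot make many long steps in nearly the same direction.

**Lemma 3.3.** *In the setting of Lemma 3.2, for a long index $j$, let $S_j$ be the sum of $b_k$ over the maximal, possibly empty, run of resonant indices that starts at $j+1$. Suppose either that there are finitely many long indices, or that $S_j\to0$ along the long indices. Then all large indices are resonant.*

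**Proof.** Assume first that there are infinitely many long indices, and let $j<j'$ be large consecutive ones. By (R2), the indices between them form a run of resonant indices followed by a run of regular indices. Either run may be empty. By (R1), the sum of $b_k$ over the regular run is at most $b_{j'}$. Therefore

$$\sum_{k=j+1}^{j'}\|u_k-u_{k-1}\|\le c_2(S_j+2b_{j'})\to0\qquad(j\to\infty).$$

Fix an integer $J$ with $J\bar\ell/2>\operatorname{diam}\mathcal L$, and let $j_1<\dots<j_J$ be consecutive long indices. If $j_1$ is large enough, then $\|u_k-u_{j_1}\|\le1$, and hence $u_k^Tu_{j_1}\ge1/2$, for $j_1\le k\le j_J$. This gives the contradiction

$$u_{j_1}^T(x_{j_J+1}-x_{j_1})\ge\frac12\sum_{k=j_1}^{j_J}\ell_k\ge\frac{J\bar\ell}2>\operatorname{diam}\mathcal L.$$

Thus every large index is regular or resonant. If a sufficiently large index were regular, all later ones would be regular by (R2). Then (R1) would force $b_k\to\infty$, whereas $b_k\to0$. □

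We can now describe every possible failure of the truncated methods under (1.8).

**Theorem 3.2.** *Suppose that Assumption 3.1 and* (1.8) *hold, and consider Algorithm 2.1 with* (2.4). *Then either $\liminf_{k\to\infty}\|g_k\|=0$, or all of the following hold:*

(a) *$\sum_k\|s_k\|<\infty$, and $d_k/\|d_k\|$ converges;*

(b) *$s_k^Ty_k/\|s_k\|^2=O(q^k)$ for some $q\in(0,1)$;*

(c) *$d_k^Tz_k\ne0$ for all large $k$, and $\displaystyle\sum_k\frac{|d_k^Tz_k|}{d_k^Ty_k}<\infty$.*

**Proof.** If $\liminf\|g_k\|>0$, then Lemma 3.2 applies. Take $\nu$ with $q=q(\nu)<1$. Let $j$ be a large long index and let $j+1,\dots,k$ be resonant. Since $\ell_k\le\bar\ell<\ell_j$, (R3) gives

$$b_k=P_k\ell_k^\theta\le q^{k-j}b_j(\ell_k/\ell_j)^\theta\le q^{k-j}b_j.$$

Thus $S_j\le b_jq/(1-q)$. Since $b_j\to0$, Lemma 3.3 shows that all large indices are resonant.

Now (R3) gives $P_k=O(q^k)$. As $\ell_k$ is bounded and $\theta>1$, both $b_k/\ell_k$ and $b_k$ are $O(q^k)$. This proves (b).

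By (3.10), $u_k$ converges to a unit vector $u$. For all large $k$ we have $\ell_k\le2u^T(x_{k+1}-x_k)$. Since $\mathcal L$ is bounded, $\sum\ell_k<\infty$, which proves (a).

Finally, $0<e_k\le c_3\ell_{k+1}$ for all large $k$ by Lemma 3.2. This proves (c). □

**Theorem 3.3.** *Suppose that Assumption 3.1 holds. Algorithm 2.1 with* (2.4) *satisfies $\liminf_{k\to\infty}\|g_k\|=0$ in each of the following cases.*

(i) *Condition* (1.8) *holds, and* (1.7) *holds for all large $k$ with numbers $\varphi_k\in(0,\infty]$ such that $\sum_k1/\varphi_k=\infty$. In particular, it suffices that* (1.8) *hold and that* (1.7) *hold with a fixed finite bound for infinitely many $k$.*

(ii) *Condition* (1.8) *holds, and $\eta_k=0$ for infinitely many $k$.*

(iii) *The bound $\bar\eta$ is arbitrary, and there are positive constants $N$ and $\varphi$ such that any $N$ consecutive indices contain one at which* (1.7) *holds with $\varphi_k=\varphi$.*

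**Proof.** Suppose that $\liminf\|g_k\|>0$. Then $e_k>0$ for all large $k$ by Lemma 3.2. Since $d_k^Ty_k\le2\max\{|g_k^Td_k|,|g_{k+1}^Td_k|\}$, condition (1.7) implies $e_k\ge1/(2\varphi_k)$ for these $k$.

In case (i), this contradicts Theorem 3.2 (c). In case (ii), $e_k=1$ infinitely often, which again contradicts (c).

In case (iii), apply Lemma 3.2 with $\nu<1/(2\varphi)$. From some index on, every run of resonant indices has fewer than $N$ members. Hence $S_j\le N\sup_{k>j}b_k$ for every large long index $j$, and this bound tends to zero. By Lemma 3.3, all large indices are resonant, which is a contradiction. □

The case $N=1$ of (iii) is [6, Theorem 3.5 (iii), (iv)]. Note that (ii) involves neither a restart nor a test on the iterates. For example, DSF1+ converges globally if $\eta_k=0$ when $k$ is a power of two and $\eta_k=0.3$ otherwise.

## 4 Sharpness of the conditions

In this section $n=2$, $t>0$ and $\sigma_1<1/2$, and the sequence $\{\eta_k\}\subset[0,\bar\eta]$ is prescribed in advance. Following the approach of Powell [8], we first specify the iterates and gradients and then fit a function to them.

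Let $\{\zeta_k\}_{k\ge1}$ be a positive sequence with $\sum\zeta_k=1/2$ and $\rho_k:=\zeta_k/\zeta_{k-1}\le2$ for $k\ge2$. Let $\chi\in[0,1]$, and define

$$q_k=\frac{\tau\psi(\eta_k\rho_k)}{\rho_k},\qquad \Delta_1=\zeta_1,\qquad \Delta_k=q_k\rho_k\Delta_{k-1}\qquad(k\ge2),$$

$$p_1=0,\qquad p_{k+1}=p_k+\Delta_k,\qquad \kappa_1=1,\qquad \kappa_{k+1}=\kappa_k+\chi\zeta_k\qquad(k\ge1),$$

$$g_0=(-\Delta_1,0)^T,\qquad g_k=\kappa_k(p_k,1)^T\quad(k\ge1),\qquad v_k=(1,-p_{k+1})^T\quad(k\ge0).$$

**Lemma 4.1.** *Let $\eta_k>0$ for all $k\ge1$. Suppose that either*

(a) *$\sup q_k\le1$ and $\chi=0$, or*

(b) *$\sup q_k<1$ and $\chi>0$ is sufficiently small.*

*Then for every sufficiently large $m_0$ there are $m_1,m_2,\ldots>0$ such that the points $x_0=(-m_0,0)^T$, $x_{k+1}=x_k+m_kv_k$ have the following properties.*

(i) *With the data $(x_k,g_k)$, both* (2.3) *and* (2.4) *generate directions $d_k$ that are positive multiples of $v_k$. Moreover, $g_{k+1}^Td_k=0$ and $d_k^Tz_k>0$.*

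(ii) *For fixed $m_0$, the ratios $m_k/\zeta_k$ $(k\ge1)$ lie between two positive constants. Also, $M:=\sum_{k\ge1}m_k=o(m_0)$ as $m_0\to\infty$.*

(iii) *In case* (b), *there is $c>0$ such that $e_k\ge c\,\zeta_k\Delta_{k+1}/\Delta_k$ for $k\ge2$.*

**Proof.** We have $0<\Delta_k\le\zeta_k$, $\Delta_{k+1}\le2\Delta_k$, $0\le p_k\le1/2$ and $1\le\kappa_k\le2$. For $j\ge1$,

$$g_j^Tv_k=\kappa_j(p_j-p_{k+1}). \tag{4.1}$$

Put $d_0=\Delta_1v_0=-g_0$. For $k\ge1$, put $d_k=D_kv_k$ with $D_k=\kappa_k(1+p_k^2)/\Delta_k$. A direct calculation gives
$$d_k+g_k=(D_k+\kappa_kp_k)v_{k-1}\qquad(k\ge1).$$
Thus (1.3) holds with positive parameters, and $g_{k+1}^Td_k=0$ by (4.1). The second term of (2.3) therefore vanishes. To prove (i), it remains to arrange (2.1) and $d_k^Tz_k>0$.

For $k=0$ we have $y_0=(\Delta_1,1)^T$ and $v_1^Ty_0=0$. Hence (2.1) holds, and $v_0^Tz_0=\Delta_1>0$.

For $k\ge1$, put $A_k=v_{k+1}^Ty_k$ and $B_k=v_{k+1}^Ty_{k-1}$. Since $g_{k+1}^Th_k=-\xi_km_{k-1}\kappa_{k+1}\Delta_k$, equation (2.1) reads

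$$A_k=\xi_k\Big(\tau B_k+\frac{t\,m_{k-1}\Delta_k\Delta_{k+1}}{1+p_{k+1}^2}\Big). \tag{4.2}$$

By (4.1),

$$A_k=\kappa_k\Delta_k-\chi\zeta_k\Delta_{k+1}\quad(k\ge1),\qquad B_k=\kappa_{k-1}\Delta_{k-1}-\chi\zeta_{k-1}(\Delta_k+\Delta_{k+1})\quad(k\ge2).$$

For small $\chi$, these formulas give $A_k\ge\Delta_k/2$ for $k\ge1$ and $B_k>0$ for $k\ge2$. The numbers $A_1$ and $B_1$ do not depend on $m_0$. So, for large $m_0$, (4.2) determines $\xi_1>0$, and $\xi_1\to0$ as $m_0\to\infty$. Since $\psi$ is an increasing bijection of $(0,\infty)$, (1.5) then determines $\ell_1=m_1\|v_1\|$, and $\ell_1=o(m_0)$. In the same way, (4.2) and (1.5) determine $m_2,m_3,\ldots>0$ in turn.

For $k\ge2$, recall that $\tau\psi(\eta_k\rho_k)=\Delta_k/\Delta_{k-1}\le2$. It follows from (4.2) that, for an absolute constant $C$,

$$1-C\chi\zeta_{k-1}\le\frac{\psi(\eta_k\rho_k)}{\xi_k}\le1+C\chi\zeta_{k-1}+\frac{2t}{\tau}m_{k-1}. \tag{4.3}$$

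Because $\psi(\delta)/\delta$ is increasing, the number $\rho_k\ell_{k-1}/\ell_k$ lies between $1$ and the middle term of (4.3). It therefore obeys the same two bounds.

Take $C\chi<1$. Multiplying the lower bounds gives $m_k\le\ell_k\le2\ell_1\zeta_k/\zeta_1$, and hence $M\le\ell_1/\zeta_1=o(m_0)$. The product of the upper bounds then converges, so $\ell_k/\zeta_k$ is bounded away from zero. This proves (ii).

It remains to examine the denominators. We have $v_1^Tz_1=v_1^Ty_1=\Delta_1>0$. Let $k\ge2$. By (4.2), $v_{k+1}^Tz_k=A_k-\tau\xi_kB_k>0$. Also, $v_k-v_{k+1}=(0,\Delta_{k+1})^T$, and $\tau\xi_k\le q_k\rho_k/(1-C\chi)$ by (4.3). Therefore

$$v_k^Tz_k>\chi\Delta_{k+1}(\zeta_k-\tau\xi_k\zeta_{k-1})\ge\chi\Delta_{k+1}\zeta_k\Big(1-\frac{q_k}{1-C\chi}\Big).$$

In case (a) the right side is zero. In case (b) the last factor is bounded below by a positive constant when $\chi$ is small. This completes (i). Since $v_k^Ty_k=\kappa_k\Delta_k$, it also proves (iii). □

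We shall use Whitney's extension theorem in the following form [9, Chapter VI, Theorem 4]. Let $E\subset\boldsymbol R^n$ be compact. Suppose that $F:E\to\boldsymbol R$ and $G:E\to\boldsymbol R^n$ satisfy, for some $C'$ and all $x,x'\in E$,

$$\|G(x')-G(x)\|\le C'\|x'-x\|,\qquad |F(x')-F(x)-G(x)^T(x'-x)|\le C'\|x'-x\|^2. \tag{4.4}$$

Then there is a bounded function on $\boldsymbol R^n$ with Lipschitz gradient whose value and gradient on $E$ are $F$ and $G$.

**Theorem 4.1.** *Let $t>0$ and $\sigma_1<1/2$, and let $\{\eta_k\}\subset[0,\bar\eta]$ be prescribed. In each of the following cases there is a coercive function $f:\boldsymbol R^2\to\boldsymbol R$ with Lipschitz gradient, and a run of Algorithm 2.1 with* (2.4) *that converges to a nonstationary point.*

(i) *$\eta_k>0$ for all $k\ge1$. Here $f$ can be taken strictly convex, with exact line searches.*

(ii) *$\eta_k\equiv\eta$ and $\tau\psi(\eta)>1$. Here $f$ can be taken uniformly convex, with exact line searches.*

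(iii) *$\eta_k\equiv\eta>0$, $\tau\psi(\eta)<1$, and numbers $\varphi_k\in(0,\infty]$ with $\sum1/\varphi_k<\infty$ are given. Here the run can be taken to satisfy* (1.7) *for all large $k$, and $g_{k+1}^Td_k=0$ for all $k$.*

(iv) *$\eta_k>0$ for all large $k$.*

*In cases* (i)–(iii), *formula* (2.3) *generates the same run.*

**Proof.** The points of Lemma 4.1 converge, and $\|g_k\|\ge1$ for $k\ge1$. For (i)–(iii), it thus suffices to find a suitable $f$ with $\nabla f(x_k)=g_k$ that satisfies (2.6). Condition (2.7) follows from $g_{k+1}^Td_k=0$.

**(i), (ii)** Take $\chi=0$ and a geometric sequence $\{\zeta_k\}$ with ratio $\rho\in(0,1)$. In case (i), choose $\rho$ with $\tau\bar\eta^2\rho\le1$, so that $q_k\le1$. In case (ii), choose $\rho=1/\{\eta(\tau\eta-2)\}$. This lies in $(0,1)$ because $\tau\eta^2>1+2\eta$, and it gives $q_k=1$ and $\Delta_k=\zeta_k$.

Let $w_\pm=(1,\pm1)^T$. For $k\ge1$,
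$$g_k=\tfrac12(p_k+1)w_++\tfrac12(p_k-1)w_-.$$
The nodes $w_\pm^Tx_k$ $(k\ge1)$ start at $0$ and increase by $m_k(1\mp p_{k+1})$. Choose functions $F_\pm$ on $\boldsymbol R$ with continuous derivatives as follows:

- $F_\pm'(w_\pm^Tx_k)=(p_k\pm1)/2$ for $k\ge1$;
- $F_\pm'$ is affine between consecutive nodes;
- $F_\pm'$ has slope $\Delta_1/(4m_0)$ to the left of $0$ and to the right of the limit of the nodes.

The slopes between nodes are $\Delta_k/\{2m_k(1\mp p_{k+1})\}$. By Lemma 4.1 (ii), they are positive and bounded, and in case (ii) they are also bounded away from zero.

Put $w=(\Delta_1/2,1)^T$ and $H=-w^Tx_0=m_0\Delta_1/2$. For large $m_0$ we have $M<H$, and we define

$$f(x)=F_+(w_+^Tx)+F_-(w_-^Tx)+\frac{(\max\{0,\,-w^Tx-M\})^2}{2(H-M)}.$$

This function is coercive and strictly convex, and its gradient is Lipschitz. In case (ii) it is uniformly convex.

Since $x_1=0$ and $-w^Tv_k\le1$, the last term and its gradient vanish on all segments $[x_k,x_{k+1}]$ with $k\ge1$. Hence $\nabla f(x_k)=g_k$ for $k\ge1$. At the starting point, $\nabla f(x_0)=(-\Delta_1/2,1)^T-w=g_0$. By convexity, every line search is exact.

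For $k\ge1$, $f$ is quadratic on $[x_k,x_{k+1}]$, so $f_k-f_{k+1}=\frac12|g_k^Ts_k|$. For $k=0$, we have $f_0-f_1=H-M/2$ and $|g_0^Ts_0|=2H$. As $M=o(H)$ and $\sigma_1<1/2$, (2.6) holds for every $k$ when $m_0$ is large.

**(iii)** Since $\sum1/\varphi_k<\infty$, there is a positive summable sequence $\{\hat\zeta_k\}$ with $\hat\zeta_k\varphi_k\to\infty$. For instance, put $r_k=1/\varphi_k+2^{-k}$ and $\hat\zeta_k=r_k/(\sum_{i\ge k}r_i)^{1/2}$.

Choose $\Lambda\in(1,2]$ with $\tau\psi(\eta\Lambda)/\Lambda<1$. Let $\zeta_k$ be proportional to $\sum_{i\ge1}\hat\zeta_i\Lambda^{-|k-i|}$, normalized so that $\sum\zeta_k=1/2$. Then $1/\Lambda\le\rho_k\le\Lambda$, $\sup q_k<1$ and $\zeta_k\varphi_k\to\infty$.

Apply case (b) of Lemma 4.1. Since $\Delta_{k+1}/\Delta_k\ge\tau\psi(\eta/2)$, we obtain $e_k\varphi_k\to\infty$. The left side of (1.7) equals $1/e_k$ because $g_{k+1}^Td_k=0$. Thus (1.7) holds for all large $k$.

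Let $E$ be the closure of the polygonal path through $x_0,x_1,\dots$. It is the graph of a Lipschitz function, so arc length and distance on $E$ are comparable. Let $G$ be continuous on $E$ and affine on each segment, with $G(x_k)=g_k$. Since $\|y_k\|=O(\zeta_k)=O(m_k)$, the map $G$ is Lipschitz. Let $F$ be its line integral along $E$. Integrating $G-G(x)$ along the arc from $x$ to $x'$ proves (4.4).

Take a Whitney extension and add $(\max\{0,\|x\|-R\})^2$, where $R>\max_{x\in E}\|x\|$. The resulting function $f$ is coercive and has a Lipschitz gradient. It satisfies $\nabla f(x_k)=g_k$ and $f_k-f_{k+1}=\frac12|g_k^Ts_k|$, so (2.6) holds.

**(iv)** In view of (i), we may suppose that there is a last index $j\ge1$ with $\eta_j=0$. Apply (i) to $\{\eta_{j+k}\}_{k\ge1}$, and relabel the run so that it starts at $x_j$. Since $\xi_j=0$, any run that reaches $x_j$ with $d_j=-g_j$ can be continued in this way.

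For $k=j-1,\dots,0$, put

$$g_k=-g_{k+1},\qquad \alpha_k=3^{j-k}\alpha,\qquad x_k=x_{k+1}+\alpha_kg_k.$$

For large $\alpha$, these points are distinct and lie outside a closed ball that contains all later iterates. Add to $f$ smooth functions supported in small disjoint balls around them, so that $\nabla f(x_k)=g_k$ and $f_k=f_{k+1}+\alpha_k\|g_k\|^2$ for $k<j$. The steps $\alpha_k$ along $d_k=-g_k$ then satisfy (2.6) and (2.7). For $k<j$ we have

$$g_{k+1}=d_k,\qquad z_k=2(1+\tau\xi_k)d_k,\qquad h_k=(1+3\xi_k)\alpha_kd_k,\qquad \xi_k\le\psi(\bar\eta).$$

If $t\alpha\ge2\{1+\tau\psi(\bar\eta)\}$, both terms of (2.3) are nonpositive. Hence (2.4) gives $d_{k+1}=-g_{k+1}$ for all $k<j$, as required. □

Part (ii) shows that the threshold in Theorem 3.1 cannot be raised. Part (iii) shows that, for a constant positive scaling factor below the threshold, the condition on $\{\varphi_k\}$ in Theorem 3.3 (i) cannot be weakened. Part (iv) and Theorem 3.3 (ii) combine into the following characterization.

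**Corollary 4.1.** *Let $t>0$ and $\sigma_1<1/2$, and let $\{\eta_k\}\subset[0,\bar\eta]$ be prescribed, where $\bar\eta$ satisfies* (1.8). *Algorithm 2.1 with* (2.4) *stops or gives $\liminf_{k\to\infty}\|g_k\|=0$, for every problem satisfying Assumption 3.1 and every choice of Wolfe steps, if and only if $\eta_k=0$ for infinitely many $k$.*

## 5 Conclusion

We have weakened the hypotheses of both convergence theorems for the multi-step methods of Narushima and Yabe. For uniformly convex functions, the restriction $\tau\bar\eta<2\mu/L$ can be replaced by $\tau\bar\eta^2<1+2\bar\eta$, and the convergence is R-linear. For general functions and the same range of scaling factors, the truncated methods need the denominator condition (1.7) only with $\sum1/\varphi_k=\infty$. For $t>0$ and $\sigma_1<1/2$, the examples of Section 4 show that the first threshold cannot be raised and that the series condition cannot be weakened.

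We have not decided the boundary case $\tau\bar\eta^2=1+2\bar\eta$ of Theorem 3.1, nor whether (1.8) is necessary in Theorem 3.3 (i) and (ii).

## References

[1] Y.H. Dai and L.Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods, *Applied Mathematics and Optimization*, **43** (2001), 87–101.

[2] J.A. Ford and I.A. Moghrabi, Multi-step quasi-Newton methods for optimization, *Journal of Computational and Applied Mathematics*, **50** (1994), 305–323.

[3] J.A. Ford, Y. Narushima and H. Yabe, Multi-step nonlinear conjugate gradient methods for unconstrained minimization, *Computational Optimization and Applications*, **40** (2008), 191–216.

[4] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM Journal on Optimization*, **2** (1992), 21–42.

[5] W.W. Hager and H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, *SIAM Journal on Optimization*, **16** (2005), 170–192.

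[6] Y. Narushima and H. Yabe, Conjugate gradient methods based on secant conditions that generate descent search directions for unconstrained optimization, *Journal of Computational and Applied Mathematics*, **236** (2012), 4303–4317. Statement numbers refer to the preprint of September 28, 2011.

[7] Y. Narushima and H. Yabe, A survey of sufficient descent conjugate gradient methods for unconstrained optimization, *SUT Journal of Mathematics*, **50** (2014), 167–203.

[8] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in *Numerical Analysis*, Lecture Notes in Mathematics **1066**, Springer, Berlin, 1984, 122–141.

[9] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

[10] K. Sugiki, Y. Narushima and H. Yabe, Globally convergent three-term conjugate gradient methods that use secant conditions and generate descent search directions for unconstrained optimization, *Journal of Optimization Theory and Applications*, **153** (2012), 733–757.

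[11] G. Zoutendijk, Nonlinear programming, computational methods, in *Integer and Nonlinear Programming*, J. Abadie, ed., North-Holland, Amsterdam, 1970, 37–86.
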